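# Dirichlet-Laplace Deconvolution without Tail Conditions on the Mixing Distribution

Claude

*Autonomous unpublished manuscript*

*Deconvoluzione Dirichlet-Laplace senza condizioni sulle code della distribuzione misturante*

**Abstract** A Laplace location mixture with known scale is observed with additive error of known law, and its mixing distribution is given a Dirichlet process prior. We prove posterior contraction rates that hold uniformly over *all* mixing distributions on the line. If the base measure is a kernel estimate computed from the data, the sampling density is recovered in $L^2$ at the minimax rate, up to a logarithmic factor, for Laplace, gamma and Gaussian errors. The rate is polynomial for all errors satisfying an exponential tail condition. Deconvolution rates follow when the characteristic function of the error has a lower bound. With any fixed base measure, convergence in $L^2$ can be arbitrarily slow.

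**Abstract** *Si dimostrano velocità di contrazione della legge finale, uniformi rispetto a tutte le distribuzioni misturanti, per miscugli Dirichlet-Laplace con scala nota osservati con errore di legge nota. Per errori di Laplace, gamma o gaussiani, una misura di base stimata dai dati raggiunge in $L^2$ la velocità minimax per la densità delle osservazioni, a meno di fattori logaritmici. Con una misura di base fissata la convergenza può essere arbitrariamente lenta.*

**Key words:** contraction rates, deconvolution, Dirichlet-Laplace mixtures, empirical Bayes, heavy tails

## 1 Introduction

We study the recovery of a density from noisy observations when nothing is known about its tails. In the model

$$Y=X+\varepsilon,$$

the variables $X$ and $\varepsilon$ are independent and the law of $\varepsilon$ is known. The density of $X$ is $f_{0X}=G_0*\psi$, where $\psi(x)=e^{-|x|}/2$ and $G_0$ is an unknown probability measure. Any other known Laplace scale reduces to this one. We observe a sample $Y^{(n)}=(Y_1,\dots,Y_n)$ from the density $f_{0Y}$ of $Y$, and we put a Dirichlet process prior on the mixing distribution.

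Scricciolo [12] proved inequalities that turn a contraction rate for $f_{0Y}$ into one for $f_{0X}$. She left open the rate for $f_{0Y}$ with a general $G_0$ and errors of unbounded support, and suggested an extension to data-driven base measures. For $\varepsilon=0$, the rate $n^{-3/8}$, up to logarithms, was obtained in [5] for compactly supported $G_0$ and in [13] for exponential tails. The rate $n^{-2/5}$ is nearly attained in [11], with a different prior and for mixing distributions with a light-tailed density. The empirical Bayes theory of [3] treats finitely many hyperparameters, and its application to mixtures also assumes light tails.

Tail conditions enter these results through the prior mass of Kullback-Leibler neighbourhoods. They are not intrinsic to the problem, since kernel estimators have a polynomial $L^2$-rate whatever $G_0$ is [2, 16]. The question is whether a posterior distribution can ignore the tails in the same way. The closest result we know is [9], which gives local Hellinger bounds for maximizers and near-maximizers of the likelihood in Gaussian and Poisson mixtures. With arbitrary tails, however, a posterior draw cannot be assumed to come close to the maximum of the full likelihood.

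In this paper, we show that a posterior draw nearly maximizes the likelihood *in every window separately*, provided that the base measure is not too small near the observations. This replaces both the prior mass condition and the construction of tests. In Sect. 2, we state the resulting rates and the lower bounds that delimit them. Sect. 3 contains final remarks. Proofs are given in the Appendix.

## 2 Results

Let $k$ be the convolution of $\psi$ with the law of $\varepsilon$, where $\varepsilon=0$ is allowed. Let $\phi_\varepsilon$ be the characteristic function of $\varepsilon$, and write $\hat f(t)=\int e^{itx}f(x)\,\mathrm dx$. For a finite measure $\mu$ with total mass $|\mu|$, put $p_\mu=\mu*k$. The Laplace factor gives

$$p_\mu\le|\mu|/2,\qquad p_\mu(x+z)\le e^{|z|}p_\mu(x).\tag{1}$$

We write $f_X=G*\psi$, $f_Y=p_G$ and $p_0=f_{0Y}$, and denote by $P_0$ the law of $Y$. Under a Dirichlet process prior $\mathfrak D_\gamma$ with finite base measure $\gamma$, the posterior is

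$$\Pi(\mathrm dG\mid Y^{(n)})\propto\prod_{i=1}^np_G(Y_i)\,\mathfrak D_\gamma(\mathrm dG).$$

If $\gamma$ depends measurably on the data, the same formula defines the empirical Bayes posterior. Constants, including those implied by $\lesssim$ and $\asymp$, never depend on $n$ or $G_0$.

**Definition 1.** The kernel $k$ has *exponential tails* if $k(\pm(x+1))/k(\pm x)\to e^{-\lambda_\pm}$ as $x\to+\infty$, for some $\lambda_+,\lambda_->0$.

Let $E_m(g;J)$ be the uniform distance on an interval $J$ from $g$ to the polynomials of degree less than $m$.

**Definition 2.** The kernel has *order* $\beta\in[2,\infty)$ if, for some $m$,

$$\sum_JE_m(k;J)\lesssim h^{\beta-1}\min_Ik\tag{2}$$

whenever $I$ is a closed interval of length one and the $J$'s are finitely many non-overlapping subintervals of length at most $h\le1$. It has *order* $\infty$ if it extends analytically to a horizontal strip around $\mathbb R$ on which $|k(x+iy)|\lesssim k(x)$.

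**Definition 3.** A kernel with exponential tails is *regular* if $K(z)=\int e^{zx}k(x)\,\mathrm dx$ has no zeros in the strip $-\lambda_-<\Re z<\lambda_+$ and $K'/K$ is bounded on closed substrips. For kernels of order $\infty$, the bound is relaxed to $O(1+|z|)$.

*Remark 1.* The following facts are checked at the end of the Appendix.

- Every $k$ has order 2.
- The tails are exponential if $\mathbb Ee^{|\varepsilon|}<\infty$ or if $\varepsilon$ has a log-concave density.
- The kernel is regular of order 2 if $\varepsilon=0$, of order 4 for Laplace errors, of order $\alpha+2$ for gamma errors of shape $\alpha$, and of order $\infty$ for Gaussian errors. The scales of the errors are arbitrary.

For a constant $b\ge1$, let $\mathcal B_n$ be the event that

$$|\gamma|\le b\log n\quad\text{and}\quad\gamma(\mathrm d\theta)\ge n^{-b}\,\mathrm d\theta\ \text{ on }\ \bigcup_i[Y_i-2,Y_i+2].$$

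For $b=2$ and $n\geq15$, this event is certain if

$$\gamma(\mathrm d\theta)=\frac1n\sum_{i=1}^n\psi(\theta-Y_i)\,\mathrm d\theta.\tag{3}$$

Kernel estimates of the base measure were proposed in [10]. With $I_j=[j,j+1)$, define the uniformly local Hellinger distance by

$$d_{\rm loc}^2(f,g)=\sup_{j\in\mathbb Z}\int_{I_j}(\sqrt f-\sqrt g)^2.$$

Put $r_n=n^{-\beta/(2\beta+1)}$, read as $n^{-1/2}$ if $\beta=\infty$.

**Theorem 1.** *Let $k$ have exponential tails and order $\beta\in[2,\infty]$. Set $\epsilon_n=r_n(\log n)^4$ if $k$ is regular, and $\epsilon_n=r_n^{2/3}(\log n)^4$ otherwise. Then*

$$\sup_{G_0}\mathbb E_{G_0}\Big[1_{\mathcal B_n}\,\Pi\big(d_{\rm loc}(f_Y,f_{0Y})+\|f_Y-f_{0Y}\|_2>\epsilon_n\mid Y^{(n)}\big)\Big]=O(1/n),$$

*where the supremum is over all probability measures on $\mathbb R$.*

Up to logarithms, the rate is $n^{-2/5}$ without error, $n^{-4/9}$ for Laplace errors and $n^{-1/2}$ for Gaussian errors. It is never slower than $n^{-4/15}$. The theorem also gives an $L^1$-rate for each $G_0$. Indeed, with $P_j=P_0(I_j)$, the Cauchy-Schwarz inequality and $d_{\rm loc}\le\epsilon_n$ yield

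$$\|f_Y-f_{0Y}\|_1=2\int(f_{0Y}-f_Y)_+\le4\sum_j\min\{P_j,\epsilon_n\sqrt{P_j}\}\to0.$$

A fixed base measure does equally well on bounded intervals, but not on the whole line.

**Theorem 2.** *Let $\gamma$ depend neither on the data nor on $n$.*

*(i) Suppose that $k$ is regular of order $\beta$ and that $\gamma(\mathrm d\theta)\ge e^{-b(1+|\theta|^b)}\mathrm d\theta$ for some $b\ge1$. Then, for every bounded interval $I$,*

$$\sup_{G_0}\mathbb E_{G_0}\Pi\Big(\int_I(\sqrt{f_Y}-\sqrt{f_{0Y}})^2>r_n^2(\log n)^{6b+8}\,\Big|\,Y^{(n)}\Big)=O(1/n).$$

*(ii) For every error law, every $\gamma$ and every sequence $\rho_n\to0$, there is a $G_0$ with bounded density such that*

$$\sup_{y\in\mathbb R^n}\Pi\big(\|f_Y-f_{0Y}\|_2\le\rho_n\mid Y^{(n)}=y\big)\to0.$$

Assertion (ii) also holds for $f_X$, because $\|f_Y-f_{0Y}\|_2\le\|f_X-f_{0X}\|_2$. We now turn to the recovery of $f_{0X}$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\gamma$ be as in (3). The following bounds fail with expected posterior probability $O(1/n)$, uniformly over the indicated $G_0$.*

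*(i) If $|\phi_\varepsilon(t)|\gtrsim e^{-\rho|t|^r}$ with $\rho,r>0$, then, for all $G_0$,*
$$\|f_X-f_{0X}\|_2\lesssim(\log n)^{-3/(2r)}.$$

*(ii) If $|\phi_\varepsilon(t)|\gtrsim(1+|t|)^{-\alpha}$ and $q=(\alpha+2)/(\alpha+1)$, then, for all $G_0$,*
$$\|f_X-f_{0X}\|_q\lesssim\epsilon_n^{2/(\alpha+2)}\log n,\qquad\|f_X-f_{0X}\|_2\lesssim\epsilon_n^{3/(2\alpha+3)}.$$
*For $G_0$ with a density in a fixed ball of $L^2$, also $\|f_X-f_{0X}\|_2\lesssim\epsilon_n^{2/(\alpha+2)}$.*

We call $s_n$ a *lower rate* over a class if there is $c>0$ such that, for large $n$, every estimator has error at least $cs_n$ with probability at least $c$ under some $G_0$ in the class.

**Proposition 1.** *Let $k$ have exponential tails.*

*(i) If $|\phi_\varepsilon(t)|\lesssim e^{-\rho'|t|^r}$ with $\rho',r>0$, then $(\log n)^{-3/(2r)}$ is a lower rate for $f_{0X}$ in $L^2$ over all $G_0$.*

*(ii) Let $k$ be regular and $|\phi_\varepsilon(t)|\asymp(1+|t|)^{-\alpha}$. Over the $G_0$ with a density in the unit ball of $L^2$, the sequence $n^{-(\alpha+2)/(2\alpha+5)}$ is a lower rate for $f_{0Y}$ in $L^2$, and $n^{-2/(2\alpha+5)}$ is one for $f_{0X}$ in $L^q$ and in $L^2$.*

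Since $n^{-1/2}$ is always a lower rate, Theorem 1 is minimax up to logarithms for all the regular kernels listed in Remark 1. Corollary 1(i) is exactly minimax when $|\phi_\varepsilon|$ has upper and lower bounds with the same $r$. For Laplace errors, $f_{0X}$ is recovered at the minimax rate $n^{-2/9}$, up to logarithms, in $L^{4/3}$ over all $G_0$, and in $L^2$ over a ball of square integrable mixing densities.

Regularity cannot be dropped from Theorem 1, even for compactly supported errors.

**Proposition 2.** *Let $\varepsilon=U+\sigma Z$, where $U$ is uniform on $[0,1]$, $Z$ is an independent standard Gaussian and $\sigma\ge0$. Let $\gamma$ be the uniform law on $[-n,n]$. There are $G_0=G_{0,n}$, supported on $[0,n^{1/3}]$, such that*

$$\mathbb E_{G_0}\Pi\big(\|f_Y-f_{0Y}\|_2\le n^{-1/3}(\log n)^{-3}\mid Y^{(n)}\big)\to0.$$

Here $\mathcal B_n$, with $b=2$, has probability tending to one. For $\sigma>0$ the order is $\infty$, so the rate $r_n^{2/3}=n^{-1/3}$ of Theorem 1 is sharp up to logarithms. For every $\sigma\geq0$ we have $|\hat k(t)|\lesssim|t|^{-3}$, so the sinc kernel estimator [2] attains $n^{-5/12}$ uniformly in $G_0$. The loss is therefore due to the posterior and not to the problem.

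## 3 Final remarks

The rate for a general $G_0$, asked for in [12], depends on how the base measure is chosen. No fixed choice gives an $L^2$-rate for all $G_0$, whereas the choice (3) is nearly minimax for the usual error laws. Under a moment condition on $G_0$ of any positive order, a fixed Cauchy base measure also suffices: $\max_i|Y_i|$ then grows at most polynomially, so $\mathcal B_n$ has probability $1-O(1/n)$ for large $b$.

The nonparametric maximum likelihood estimator satisfies the inequality of Lemma 1 below with zero on the right-hand side. It therefore also attains the rates of Theorem 1 and Corollary 1.

We have not treated errors with polynomial tails, nor optimized the powers of $\log n$. The rate $\epsilon_n^{3/(2\alpha+3)}$ in Corollary 1(ii), which comes from the inversion inequality of [12], is not claimed to be optimal.

## Appendix

Throughout, $L=\log n$ and $n$ is large. We write $\varsigma_n$ for any quantity that is $O(n^{-A})$ for every $A$, uniformly in all other variables. Define

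$$\ell(\mu)=\sum_{i=1}^n\log p_\mu(Y_i)-n|\mu|.$$

Let $Q$ be the law of $\mu=SG$, where $G$ is a posterior draw and $S$ is an independent gamma variable with shape $n+|\gamma|$ and rate $n$. Given $B\ge L$, call $\theta$ *admissible* if $\gamma([\theta-1/n,\theta+1/n])\ge e^{-B}$.

The first lemma limits what can be gained by removing mass from a posterior draw and inserting new atoms. It rests on the quasi-invariance of the gamma process [14] and on the Mecke formula [7, Theorem 4.1].

**Lemma 1.** *Fix the data, and let $3\le L\le B\le n$, $|\gamma|\le B$ and $1\le N\le n$. For $j$ in a subset of $\mathbb Z$, let $v_j:\mathbb R\to[1/2,1]$ be measurable, and let $\nu_j$ be a measure of mass at most 2 on at most $N$ admissible points. Outside an event of $Q$-probability at most $9/n$,*

$$\ell(v_j\mu+\nu_j)-\ell(\mu)\le7NB$$

*holds whenever $|\mu|\le2$ and $(p_\mu+p_0)(j)\ge1/n$.*

*Proof.* Let $\Gamma$ be the law of the gamma random measure with Lévy intensity $s^{-1}e^{-ns}\mathrm ds\,\gamma(\mathrm d\theta)$, and put $\mathcal L(\mathrm d\mu)=e^{n|\mu|}\Gamma(\mathrm d\mu)$. Under $\Gamma$, the measure $\mu/|\mu|$ has law $\mathfrak D_\gamma$ and is independent of $|\mu|$. Hence $Q\propto e^\ell\mathcal L$.

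For $f$ bounded away from $0$ and $\infty$, we have $\int e^{-\int f\mathrm d\mu}\mathcal L(\mathrm d\mu)=e^{-\int\log(f/n)\mathrm d\gamma}$. By uniqueness of Laplace functionals, for every $H\ge0$,

$$\int H(v_j\mu)\,\mathcal L(\mathrm d\mu)=e^{-\int\log v_j\,\mathrm d\gamma}\int H\,\mathrm d\mathcal L\le2^B\int H\,\mathrm d\mathcal L.$$

Put $\mathcal AH(\mu)=\int\!\int_0^\infty H(\mu+s\delta_\theta)\,\mathrm ds\,\gamma(\mathrm d\theta)$. The Mecke formula gives $\int\mathcal AH\,\mathrm d\mathcal L=\int|\mu|H\,\mathrm d\mathcal L$. Since $|\mu|^l\mathcal AH\le\mathcal A(|\cdot|^lH)$, iteration yields, for $N'\geq0$,

$$\int(\mathcal A^{N'}H)(v_j\mu)\,\mathcal L(\mathrm d\mu)\le2^B\int|\mu|^{N'}H\,\mathrm d\mathcal L.\tag{4}$$

Write $\nu_j=\sum_{l\le N'}s_l^*\delta_{\theta_l^*}$ with $N'\le N$, and set $F_j(\mu)=(p_\mu+p_0)(j)$. Apply (4) to $H=F_je^\ell1_{\{|\mu|\le5\}}$. On the left, retain only

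$$|\mu|\le2,\qquad s_l^*\le s_l\le s_l^*+1/n,\qquad|\theta_l-\theta_l^*|\le1/n.$$

These pairs $(s_l,\theta_l)$ form a set of measure at least $(ne^B)^{-N}$. On it, $\mu'=v_j\mu+\sum_ls_l\delta_{\theta_l}$ satisfies $|\mu'|\le5$ and $F_j(\mu')\ge F_j(\mu)/2$. By (1), also $\ell(\mu')\ge\ell(v_j\mu+\nu_j)-1-N$. Therefore

$$\mathbb E_Q\big[F_j\,e^{\ell(v_j\mu+\nu_j)-\ell(\mu)};\,|\mu|\le2\big]\le2^{B+1}e^{1+N}(5ne^B)^N\,\mathbb E_QF_j\le e^{5NB}\,\mathbb E_QF_j.$$

By (1), $\sum_j\mathbb E_QF_j\le e(1+\mathbb E_Q|\mu|)\le9$. Markov's inequality, summed over $j$, bounds the exceptional probability by $9ne^{-2NB}\le9/n$. □

Put $N(\tau)=\tau^{-1/\beta}$ and $\tau_n=(L/n)^{\beta/(2\beta+1)}$ if $\beta<\infty$. Put $N(\tau)=\log(e/\tau)$ and $\tau_n=L/\sqrt n$ if $\beta=\infty$. In both cases,

$$L\le N(\tau_n)L\le n\tau_n^2,\qquad\tau_n\le r_nL.$$

The next lemma combines moment matching, as in [5], with the adaptive partitions of [1].

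**Lemma 2.** *Let $k$ have order $\beta$, and let $0<\tau\le1$ and $j\in\mathbb Z$.*

*(i) For every finite measure $H$ on $I_j$, there is $H'$ on $\bar I_j$ with the same mass and $O(N(\tau))$ atoms such that $|p_{H'}-p_H|\le\tau p_H$ on $\mathbb R$.*

*(ii) As $\mu$ ranges over the nonzero finite measures on $\mathbb R$, the functions $p_\mu/p_\mu(j)$ have $\tau$-entropy $O(N(\tau)\log(e/\tau))$ in the uniform norm on $I_j$.*

*Proof.* First let $\beta<\infty$.

(i) Assume $|H|=1$. Cut $H$ at the points $j+i/N$ and at its quantiles of orders $i/N$, splitting atoms if necessary. This gives at most $2N$ pieces of mass at most $1/N$, carried by non-overlapping closed intervals $J$ of length at most $1/N$. By Carathéodory's theorem, each piece can be replaced by at most $m$ atoms in $J$ with the same moments of orders $0,\dots,m-1$. By (2),

$$|p_{H'}-p_H|(y)\le\frac2N\sum_JE_m(k;y-J)\lesssim N^{-\beta}\min_{y-\bar I_j}k\le N^{-\beta}p_H(y).$$

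Take $N$ to be a large multiple of $N(\tau)$.

(ii) Since $E_m$ is a seminorm, $g=p_\mu/p_\mu(j)$ satisfies $\sum_JE_m(g;J)\lesssim h^{\beta-1}$ on $I_j$. Starting from $I_j$, bisect every interval with $E_m(g;J)>\tau$. The number of bisected intervals of length $h$ is $O(\min\{h^{-1},h^{\beta-1}/\tau\})$, which sums to $O(N(\tau))$ over dyadic $h$. There are $e^{O(N(\tau))}$ binary trees of this size. On each final interval, a bounded set of polynomials of degree less than $m$ has a $\tau$-net of size $(C/\tau)^m$. The assertion follows.

If $\beta=\infty$, split $I_j$ into a fixed number of short intervals. Cauchy's estimates give $E_m(k;J)\lesssim2^{-m}\min_Jk$ for every interval $J$ of that length. Moment matching and polynomial nets with $m\asymp\log(e/\tau)$ then give (i) and (ii). □

Call $I_j$ *heavy* if $P_j\ge24B/n$ and *light* otherwise. Let $n_j$ be the number of observations in $I_j$, and let $\mathbb P_n$ be the empirical measure.

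**Lemma 3.** *Let $k$ have order $\beta$ and let $B\geq L$ be deterministic. On an event $\Omega_n$ of probability $1-O(1/n)$:*

*(i) $n_j\ge nP_j/2$ for all heavy cells, and $n_j\le200B$ for all light cells;*

*(ii) for every heavy $I_j$ and all mixtures $p=p_\mu$, $p'=p_{\mu'}$ with $1/2\le p'/p\le2$ on $I_j$, the function $g=1_{I_j}\log(p'/p)$ satisfies*
$$\mathbb P_ng\ge P_0g-P_0g^2-C\tau_n^2.$$

*Proof.* There are at most $n$ heavy cells, and each violates (i) with probability at most $e^{-nP_j/8}\le n^{-3}$. For a light cell and $l=\lceil200B\rceil$, the probability that $n_j\ge l$ is at most $(enP_j/l)^l\le nP_je^{1-l}$. This sums to $O(1/n)$ over $j$.

For (ii), take uniform nets of the class of such $g$, with radii $2^{-l}\tau_n$ for $l=0,1,\dots$, stopping once the radius is below $1/n$. By Lemma 2(ii), their log-cardinalities are $O(2^{l/2}n\tau_n^2)$. Let $g_l$ be a nearest point to $g$ in the $l$th net. Bernstein's and Hoeffding's inequalities, with union bounds, give

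$$(P_0-\mathbb P_n)g_0\le\tfrac12P_0g_0^2+C\tau_n^2,\qquad|(P_0-\mathbb P_n)(g_{l+1}-g_l)|\le C2^{-3l/4}\tau_n^2$$

for all $g$, except with probability $n^{-3}$ for each cell and level. Sum these bounds, and use $P_0g_0^2\le2P_0g^2+2\tau_n^2$ and $1/n\le\tau_n^2$. □

From here to Lemma 5, $k$ has exponential tails and order $\beta$. Put $\Lambda(z)=\lambda_+z$ for $z\ge0$ and $\Lambda(z)=\lambda_-|z|$ for $z<0$. Multiplying the ratios in Definition 1 and using (1), we get

$$k(x+z)\lesssim e^{-c|z|}k(x)\quad\text{if }xz\ge0,\tag{5}$$

$$k(x+z)\gtrsim e^{-5\Lambda(z)/4}k(x)\quad\text{for all }x,z.\tag{6}$$

Set $\eta=L^{-4}$ if $k$ is regular and $\eta=\tau_n^{2/3}$ otherwise. Define

$$R=\lceil L/\eta\rceil,\qquad W=[-R,R),\qquad w(\theta)=e^{-\eta^2\theta^2/2},\qquad\tilde w=w+1/n.$$

For $|\mu|\le2$, write

$$u=p_0-p_\mu,\qquad\bar p=p_0+p_\mu,\qquad\zeta=p_{wG_0}-p_{w\mu}-wu,$$

$$\mathcal H=\int\frac{\tilde wu^2}{\bar p},\qquad\mathcal C=\int_{W\cap\{p_0\ge1/n\}}\frac{\zeta^2}{\tilde w\bar p}.$$

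The function $\zeta$ is the error made in exchanging multiplication by $w$ with convolution by $k$.

**Lemma 4.** *For $|\mu|\le2$, we have*

$$|p_{w\mu}-wp_\mu|\lesssim\eta L^3wp_\mu+\varsigma_n\quad\text{on }W,\tag{7}$$

*and $\mathcal C\lesssim\eta^2L^6$. If $k$ is regular, then $\mathcal C\lesssim L^{-2}\mathcal H+\varsigma_n$.*

*Proof.* If $y\in W$ and $|z|\le L^2$, then $|\log w(y-z)-\log w(y)|\le3\eta L^3\le3/L$. If $|z|>L^2$, then $k(z)\le\varsigma_n$ by (5). This proves (7). Applied to $\mu$ and $G_0$, it gives $|\zeta|\lesssim\eta L^3w\bar p+\varsigma_n$ on $W$, and hence the first bound on $\mathcal C$.

Now let $k$ be regular. For small complex $s$, put

$$u_s(y)=\int e^{s(y-\theta)}k(y-\theta)\,\mathrm d(G_0-\mu)(\theta).$$

With $\omega=\tilde w/(\bar p+1/n)$, we claim that

$$\int\omega|u_s|^2\lesssim\mathcal H+\varsigma_n\qquad\text{for }|s|\le L^{-2}.\tag{8}$$

If $K'/K$ is bounded on closed substrips, let $\chi=1$. Otherwise let

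$$\chi(z)=\pi^{-1/2}\int_{-2L^2}^{2L^2}e^{(z-iy)^2}\mathrm dy.$$

The function $M(z)=\chi(z)K(z+s)/K(z)$ is analytic and uniformly bounded for $-\frac45\lambda_-<\Re z<\frac45\lambda_+$. This is immediate in the first case. In the second, it follows from

$$|\chi(z)|\lesssim e^{-(|\Im z|-2L^2)_+^2},\qquad|K(z+s)/K(z)|\le e^{CL^{-2}(1+|\Im z|)}.$$

Let $\mathcal M$ be the Fourier multiplier with symbol $M(it)$. The Fourier transform of $u_s-\mathcal Mu$ has modulus at most $3|1-\chi(it)||K(it+s)|$. In the second case, $0\le1-\chi(it)\le1$, and $1-\chi(it)\le\varsigma_n$ for $|t|\le L^2$. Moreover, $k$ then has order $\infty$, so a contour shift gives $|K(it+s)|\lesssim e^{-c|t|}$. In both cases, therefore, $\|u_s-\mathcal Mu\|_2\le\varsigma_n$.

By the Paley-Wiener theorem, $\|e^{\lambda x}\mathcal Mf\|_2\lesssim\|e^{\lambda x}f\|_2$ for compactly supported $f\in L^2$ and $\lambda\in\{\frac34\lambda_+,-\frac34\lambda_-\}$. Taking $f=u1_{I_i}$ and summing over $i$ gives

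$$\|\mathcal Mu\|_{L^2(I_j)}\lesssim\sum_ie^{-3\Lambda(j-i)/4}\|u\|_{L^2(I_i)}.$$

Inequality (6) also holds for $\bar p+1/n$, and $|(\log\tilde w)'|\le\eta L\to0$. Hence $\omega$ varies by a bounded factor on each cell, and $\omega(j)^{1/2}\lesssim e^{2\Lambda(j-i)/3}\omega(i)^{1/2}$. Since $2/3<3/4$, Young's inequality for sequences gives $\int\omega|\mathcal Mu|^2\lesssim\int\omega u^2\le\mathcal H$. As $\omega\le2n$, this proves (8).

Let $Z$ be standard Gaussian and put $S=\eta^2y+i\eta Z$. Then $w(y-z)=w(y)\,\mathbb Ee^{Sz}$, so that, for $y\in W$,

$$\zeta(y)=w(y)\,\mathbb E[u_S(y)-u_0(y)].$$

The event $|Z|>L$ contributes $\varsigma_n$, because $u_S(y)$ is bounded. On its complement, $|S|\le3L^{-3}$. Let $A(y)$ be the average of $|u_s(y)|$ over the circle $|s|=L^{-2}$. Cauchy's formula gives $|u_S(y)-u_0(y)|\le6A(y)/L$. Therefore $\mathcal C\lesssim L^{-2}\int\omega A^2+\varsigma_n$. Jensen's inequality and (8) complete the proof. □

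Call an integer $x$ *covered* if the following conditions hold:

- All points within distance one of an observation in $x+W$ are admissible.
- If there are observations in $[x+R,\infty)$, some admissible $\theta_+\ge x+R$ does not exceed any of them.
- If there are observations in $(-\infty,x-R)$, some admissible $\theta_-\le x-R$ is not smaller than any of them.

**Lemma 5.** *Let $B$ be deterministic and lie between $L$ and a fixed power of $L$. Put $\mathcal E=R\tau_n^2B/L$. On $\Omega_n$, for every $\gamma$ with $|\gamma|\le B$, the following holds with posterior probability $1-O(1/n)$: for all covered $x$,*

$$\int_{I_x}(\sqrt{p_G}-\sqrt{p_0})^2\lesssim\begin{cases}\mathcal E&\text{if $k$ is regular},\\ \mathcal E+\eta^2L^6&\text{otherwise}.\end{cases}$$

*Proof.* With $Q$-probability $1-O(1/n)$, we have $\big||\mu|-1\big|\lesssim\sqrt{L/n}$. Then $|\mu|\le2$ and $\|\sqrt{p_\mu}-\sqrt{p_G}\|_2^2\lesssim L/n$. It thus suffices to treat $p=p_\mu$.

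*Step 1: a lower bound for $p$.* For each heavy $I_j$ with $j$ admissible, apply Lemma 1 with $v_j=1$ and $\nu_j=P_j\delta_j$. By (1), this gives

$$n_j\log\{1+cP_j/p(j)\}-nP_j\le7B\le nP_j.$$

Since $n_j\ge nP_j/2$, there is a constant $C_0\ge1$ such that

$$p_0\le C_0\,p\quad\text{on all these cells}.\tag{9}$$

Put $\kappa=1/(80C_0)$.

*Step 2: the competitor.* We describe it for $x=0$; for the other covered $x$, translate $w$ and $W$. Let $V$ be the union of the heavy cells in $W$. Each of them contains an observation, so all points of $\bar V$ are admissible and (9) holds on $V$. Apply Lemma 2(i), with accuracy $\tau_n$, to the restriction of $wG_0$ to each cell of $V$, and let $\nu_*$ be the sum of the resulting measures. Set

$$v=1-\kappa w,\qquad\nu=\kappa\nu_*+(\delta_{\theta_-}+\delta_{\theta_+})/n,$$

omitting $\theta_\pm$ if there are no observations on that side. These do not depend on $\mu$, and $\nu$ has $O(RN(\tau_n))=o(n)$ atoms. If $\bar p(0)<1/n$, the assertion is trivial by (1). Otherwise Lemma 1, applied to all covered $x$ at once, gives

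$$\ell(v\mu+\nu)-\ell(\mu)\lesssim n\mathcal E.\tag{10}$$

We now bound the left-hand side from below. Put $a=p_{w\mu}$, $a_0=p_{wG_0}$ and $\Phi=p_{\nu_*}-a$. Note that $p_{\nu_*}\le2a_0\le2p_0$ and $p_{v\mu+\kappa\nu_*}=p+\kappa\Phi$.

*Step 3: observations outside the window.* Let $Y_i\ge R$. Split the integral defining $a(Y_i)$ at $\theta=R/2$. By (5),

$$a(Y_i)\le e^{-L^2/8}p(Y_i)+Ce^{-cR/2}k(Y_i-\theta_+).$$

The atom at $\theta_+$ compensates the last term, so $p_{v\mu+\nu}(Y_i)\ge(1-\varsigma_n)p(Y_i)$. The same holds to the left of $W$. Moreover, $\int_{W^c}\Phi\le2\int_{W^c}a_0\le\varsigma_n$. Hence

$$\frac{\ell(v\mu+\nu)-\ell(\mu)}n\ge\sum_{I_j\subset W}S_j-\frac4n,\qquad S_j=\mathbb P_n\Big[1_{I_j}\log\Big(1+\frac{\kappa\Phi}p\Big)\Big]-\kappa\int_{I_j}\Phi.\tag{11}$$

*Step 4: light cells.* Here $n_j\le200B$ and $P_j\le24B/n$. We have $1+\kappa\Phi/p\ge1/2$ and, by (7), $a\ge wp/2-\varsigma_n$. Since $u^2/\bar p\le p+p_0$,

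$$S_j\ge\frac\kappa2\int_{I_j}wp-\frac{CB}n\ge\frac\kappa2\int_{I_j}\frac{\tilde wu^2}{\bar p}-\frac{C'B}n.$$

*Step 5: heavy cells.* By (9), $|\kappa\Phi/p|\le1/2$. For $|z|\le1/2$, we have $\log(1+z)-\log^2(1+z)\ge z-5z^2$. Thus Lemma 3(ii) and (9) give

$$S_j\ge\kappa\int_{I_j}\frac{u\Phi-\Phi^2/16}p-C\tau_n^2.$$

Write $\Phi=\tilde wu+D$. Then $u\Phi\ge(\tilde wu^2-D^2/\tilde w)/2$ and $\Phi^2\le4(\tilde wu^2+D^2/\tilde w)$. Since $p\le\bar p\le(1+C_0)p$,

$$S_j\ge\frac\kappa4\int_{I_j}\frac{\tilde wu^2}{\bar p}-C\int_{I_j}\frac{D^2}{\tilde w\bar p}-C\tau_n^2.$$

*Step 6: conclusion.* The set $W^c$ contributes at most $6/n$ to $\mathcal H$, and $R(\tau_n^2+B/n)\le2\mathcal E$. Combining Steps 4 and 5 with (10) and (11), we obtain

$$\mathcal H\lesssim\mathcal E+\int_V\frac{D^2}{\tilde w\bar p},\qquad D=(p_{\nu_*}-a_0)-\frac un+\zeta.$$

We have $|p_{\nu_*}-a_0|\le\tau_na_0+a_1$, where $a_1\le a_0$ is the mixture corresponding to the restriction of $wG_0$ to $V^c$. Since $G_0(I_j)\lesssim P_j$, and $w\le\varsigma_n$ outside $W$, we have $\int a_1\lesssim RB/n$. On $V$, $p_0\ge1/n$, so (7) gives $a_0\le2\tilde wp_0$.

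The first term of $D$ therefore contributes $O(\tau_n^2+RB/n)$ to the integral. The second contributes $O(1/n)$, and the third $O(\mathcal C)$. Thus $\mathcal H\lesssim\mathcal E+\mathcal C$. Apply Lemma 4; in the regular case, the term $L^{-2}\mathcal H$ is absorbed into the left-hand side, which is finite. Finally, $\tilde w\ge1/2$ on $I_0$ and $(\sqrt p-\sqrt{p_0})^2\le u^2/\bar p$. □

*Proof of Theorem 1.* Take $B=(b+1)L$. On $\mathcal B_n$, every integer is covered, with $\theta_\pm$ the nearest observations beyond the window. Lemma 5 bounds $d_{\rm loc}$ by $O(\tau_nL^{5/2})$ in the regular case and by $O(\tau_n^{2/3}L^3)$ otherwise. Both are $o(\epsilon_n)$. By (1),

$$\|p_G-p_0\|_2^2\le d_{\rm loc}^2(p_G,p_0)\sum_j\sup_{I_j}(\sqrt{p_G}+\sqrt{p_0})^2\le4e\,d_{\rm loc}^2(p_G,p_0).\qquad\square$$

*Proof of Theorem 2.* (i) Take $B=L^{5b+2}$. Since $R=\lceil L^5\rceil$, each fixed integer $x$ is covered for large $n$, whatever the data, with $\theta_\pm=x\pm R$. Lemma 5 applies with $\mathcal E\lesssim r_n^2L^{5b+8}$.

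(ii) Put $k_A(\theta)=\prod_{i\in A}k(Y_i-\theta)$. By [8], the posterior is obtained in two stages. First draw a partition of $\{1,\dots,n\}$ and a location for each block $A$, with weight $\prod_A(|A|-1)!\,k_A(\theta_A)\gamma(\mathrm d\theta_A)$. Then draw $G$ from the Dirichlet process with base measure $\gamma+\sum_A|A|\delta_{\theta_A}$.

For an interval $J$ of length $2D$ and two blocks $A,A'$, (1) gives

$$\int_Jk_A\,\mathrm d\gamma\int_Jk_{A'}\,\mathrm d\gamma\le\gamma(J)e^{2nD}\int k_{A\cup A'}\,\mathrm d\gamma.$$

Merging two blocks does not decrease the product of factorials, and a partition arises from at most $2^n$ merges. So two blocks are located in $J$ with probability at most $2^ne^{2nD}\gamma(J)$. Given the locations, the rest of $J$ has expected $G$-mass at most $\gamma(J)$. Thus, for any data, $G|_J$ is a multiple of a point mass plus a measure of mass at most $s$, except with posterior probability at most

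$$\gamma(J)(2^ne^{2nD}+1/s).\tag{12}$$

Let $H$ be the uniform law on $[0,1]$ and put $d=\inf_{s\ge0,\theta}\|p_H-sk(\cdot-\theta)\|_2$. If $d$ were zero, the infimum would be attained, and $|\hat H|$ would be constant near the origin. Hence $d>0$. Put $m_l=2^{-l}$ for $l\geq1$. By Fatou's lemma along subsequences, with $\theta$ either converging or tending to infinity,

$$\liminf_{D\to\infty}\ \inf_{0\le s\le1,\ \theta}\|m_lp_H-sk(\cdot-\theta)\|_{L^2[-D/2,D/2]}\ge m_ld.$$

A measure of mass at most one outside $[-D,D]$ contributes at most $\|k1_{\{|z|\ge D/2\}}\|_2\to0$ to this norm. We can therefore choose $D_l\geq1$ such that, for any $x_l$ and $J_l=[x_l-D_l,x_l+D_l]$, the following holds. If $G_0|_{J_l}=m_lH(\cdot-x_l)$, and $G|_{J_l}$ is a multiple of a point mass plus a measure of mass at most $m_ld/4$, then $\|p_G-p_0\|_2>m_ld/2$.

Choose $n_1<n_2<\cdots$ with $\rho_n\le m_ld/2$ for $n\ge n_l$. Since $\gamma$ is finite, we can choose the $x_l$ so that the $J_l$ are disjoint and (12), with $J=J_l$ and $s=m_ld/4$, is at most $1/l$ for $n<n_{l+1}$. For $G_0=\sum_lm_lH(\cdot-x_l)$, the supremum in the statement is then at most $1/l$ when $n_l\le n<n_{l+1}$. □

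*Proof of Corollary 1.* Let $f=f_X-f_{0X}$ and assume $\|f_Y-f_{0Y}\|_2\le\epsilon_n$. Since $|\hat f(t)|\le2/(1+t^2)$, Plancherel's theorem gives, for $T\ge1$,

$$\|f\|_2\lesssim\epsilon_n\sup_{|t|\le T}|\phi_\varepsilon(t)|^{-1}+T^{-3/2}.$$

As $\epsilon_n\le n^{-4/15}L^4$, the choice $T=(L/(5\rho))^{1/r}$ proves (i). The choice $T=\epsilon_n^{-2/(2\alpha+3)}$ proves the general $L^2$-bound in (ii).

Let $f=\sum_{j\ge0}f_j$ be a smooth dyadic frequency decomposition. The Laplace factor gives $\|f_j\|_1\lesssim4^{-j}$, and Plancherel's theorem gives $\|f_j\|_2\lesssim\min\{2^{j\alpha}\epsilon_n,2^{-3j/2}\}$. By Hölder's inequality,

$$\|f_j\|_q\le\|f_j\|_1^{\alpha/(\alpha+2)}\|f_j\|_2^{2/(\alpha+2)}\lesssim\min\{\epsilon_n^{2/(\alpha+2)},2^{-j}\}.$$

Summing over $j$ proves the $L^q$-bound.

For the last bound we use Wiener's positivity argument. The function $(1-|t|/T)_+$ has a nonnegative Fourier transform, so $\int(1-|t-t_0|/T)_+|\hat G(t)|^2\mathrm dt$ is largest at $t_0=0$. Hence

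$$\int_{|t|>T}t^{-4}|\hat G|^2\lesssim T^{-4}\int_{-T}^T|\hat G|^2\lesssim T^{-4}\big(\|\hat G_0\|_2^2+T^{2\alpha+4}\epsilon_n^2\big).$$

It follows that $\|f\|_2\lesssim T^\alpha\epsilon_n+T^{-2}$. Take $T=\epsilon_n^{-1/(\alpha+2)}$. □

In the next two proofs, $\xi$ is a Schwartz probability density with $\xi(0)>0$ and $\hat\xi$ supported on $[-1,1]$.

*Proof of Proposition 1.* The constructions are of the type used in [4].

(i) Consider the mixing densities $T\xi(Tx)(1\pm\cos3Tx)$, with $T=(3L/\rho')^{1/r}$. Their difference has Fourier transform $\hat\xi(t/T+3)+\hat\xi(t/T-3)$. The two densities of $X$ are thus at $L^2$-distance of order $T^{-3/2}$, while the difference $u$ of the two densities of $Y$ satisfies $\|u\|_2\lesssim n^{-3}$. First absolute moments are bounded, so splitting at $|y|=n^2$ gives $\|u\|_1\lesssim n^{-2}$. The laws of the two samples are therefore at total variation distance $O(1/n)$, which proves (i).

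(ii) Let $\beta=\alpha+2$. Let $\xi_0\ne0$ be smooth, supported in $(0,1)$, and orthogonal to the polynomials of degree at most $\beta+2$. For $v\in\mathbb R^N$, put $g_v(x)=\sum_{j=0}^{N-1}v_j\xi_0(Nx-j)$. For $s\in\{2,\beta\}$,

$$\begin{aligned}\int\frac{|\hat g_v(t)|^2}{(1+|t|)^{2s}}\mathrm dt&=\frac1N\int_0^{2\pi}\Big|\sum_jv_je^{ijy}\Big|^2\sum_{l\in\mathbb Z}\frac{|\hat\xi_0(y+2\pi l)|^2}{(1+N|y+2\pi l|)^{2s}}\,\mathrm dy\\&\asymp N^{-2s-1}\sum_jv_j^2.\end{aligned}\tag{13}$$

The upper bound uses the vanishing moments, and holds also with $x\xi_0(x)$ in place of $\xi_0$. The lower bound uses continuity and the identity $\sum_l|\hat\xi_0(y+2\pi l)|^2=\|\xi_0\|_2^2$.

Take $N=\lceil n^{1/(2\beta+1)}\rceil$ and the mixing densities $g_*+cg_v$, where $g_*$ is the Cauchy density, $c$ is small and $v\in\{0,1\}^N$. As $|\hat k|$ decays polynomially, $k$ does not have order $\infty$, so regularity gives $|\hat k'|\lesssim|\hat k|$. Using $x(k*g_v)=(xk)*g_v+k*(xg_v)$ and (13), we bound the $\chi^2$-divergence from $k*g_*$ by

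$$Cc^2\int(1+x^2)(k*g_v)^2\lesssim c^2N^{-2\beta}\le c^2N/n.$$

By the Varshamov-Gilbert bound, there are $2^{N/8}$ vectors $v$ at mutual Hamming distance at least $N/8$. By (13), the corresponding densities of $Y$ and of $X$ are separated in $L^2$ by multiples of $N^{-\beta}$ and $N^{-2}$, respectively.

Also, $g_v=\Xi''$ with $\Xi$ compactly supported and $\|\Xi\|_\infty\lesssim N^{-2}$, and $\psi*g_v=\psi*\Xi-\Xi$. The inequality $\|f\|_2^2\le\|f\|_q^q\|f\|_\infty^{2-q}$ thus gives separation of order $N^{-2}$ in $L^q$. For small $c$, Fano's lemma [15, Chap. 2] completes the proof. □

*Proof of Proposition 2.* In this proof, let $R=\lfloor n^{1/3}/L\rfloor$ and $a=(RL/n)^{1/2}\asymp n^{-1/3}$, so that $aR\to0$. Define

$$G_0=\frac{1-aR}2(\delta_0+\delta_R)+a1_{[0,R]}\,\mathrm d\theta,\qquad G^*=\frac{1-aR}2(\delta_0+\delta_R)+a\sum_{j=0}^{R-1}\delta_j.$$

After convolution with the law of $U$, their difference is bounded by $a$ and supported on $[0,1]\cup[R,R+1]$. Hence $|p_0-p_{G^*}|\le a\{k+k(\cdot-R)\}\le3ap_0$.

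Let $d_H$ be the Hellinger distance. We use Theorems 8.9 and 8.20 of [6], whose proofs allow $p_0$ and the prior to vary with $n$. Let $s_n\le s_n'$ and $ns_n^2\to\infty$, and suppose that:

- the set where $P_0\log(p_0/p_G)$ and $P_0\log^2(p_0/p_G)$ are at most $s_n^2$ has prior mass at least $e^{-ns_n^2}$;
- a set $\mathcal G_n$ has prior mass at least $1-e^{-5ns_n^2}$ and Hellinger $(s_n'/2)$-entropy at most $n(s_n')^2$.

Then the posterior concentrates on $\mathcal G_n\cap\{d_H(p_G,p_0)\le Cs_n'\}$.

Represent $G$ as a normalized gamma process of rate one. With prior probability at least $e^{-CRL}$, its unnormalized mass on each $[j-1/n,j+1/n]$, $0\le j\le R$, lies in $[G^*\{j\},G^*\{j\}+n^{-2}]$, and the remaining mass is at most $n^{-2}$. Then $p_G\ge e^{-2/n}p_{G^*}$, so $p_0/p_G$ is bounded and $d_H(p_G,p_0)\lesssim a$. The first condition therefore holds with $s_n$ a fixed multiple of $a$.

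Let $\mathcal G_n$ consist of the $G$ on $[-n,n]$ with mass at least $1-1/n$ on at most $mR$ atoms. By stick-breaking, its complement has prior mass at most $L^{mR}/(mR)!\le e^{-mRL/4}$. Discretizing locations and weights bounds its entropy by $CmRL$. So, for a large fixed $m$, the posterior concentrates on the $G\in\mathcal G_n$ with $d_H(p_G,p_0)\lesssim a$.

Suppose that such a $G$ has $\|u\|_2\le a/L^2$, where $u=p_0-p_G$. Let $A$ be the set of points within distance $L^2$ of $\{0,R\}$. Since $P_0(A^c)\to0$,

$$\|u\|_1\le2L\|u\|_2+d_H\big(2\sqrt{P_0(A^c)}+d_H\big)=o(a).$$

For $l\in\mathbb Z$, put $F_l^G(x)=\int e^{2\pi il\theta}\xi(x-\theta)\,\mathrm dG(\theta)$. The derivative of $F_l^{G_0}-F_l^G$ has Fourier transform

$$\frac{-it\hat\xi(t)}{\hat k(t+2\pi l)}\,\hat u(t+2\pi l).$$

The first factor is smooth and compactly supported, because the real zeros of $\hat k$ are simple and lie in $2\pi\mathbb Z$. Hence $\|F_l^G-F_l^{G_0}\|_\infty\le C_l\|u\|_1=o(a)$. For each fixed $l$, it follows that $F_l^G=a1_{\{l=0\}}+o(a)$ uniformly on $J=[R/4,3R/4]$.

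For $\theta\in J$ and a fixed integer $m'$, positivity of the Fejér kernel gives

$$m'\xi(0)^2G\{\theta\}^2\le\sum_{|l|<m'}\Big(1-\frac{|l|}{m'}\Big)|F_l^G(\theta)|^2\le2a^2.$$

Thus $G(J)\le CmRa/\sqrt{m'}+1/n$. On the other hand, integrating $F_0^G$ over $[R/3,2R/3]$ gives $G(J)\ge aR/4$. For large $m'$, these bounds contradict each other. Hence $\|u\|_2>a/L^2\geq n^{-1/3}L^{-3}$. □

*Proof of Remark 1.* If $\mathbb Ee^{|\varepsilon|}<\infty$, then $e^xk(\pm x)\to\frac12\mathbb Ee^{\pm\varepsilon}$ as $x\to\infty$. If $\varepsilon$ is log-concave, so is $k$, and the ratios in Definition 1 decrease to limits in $[e^{-1},1)$. For gamma errors, direct integration gives $k(\pm x)\sim C_\pm x^{a_\pm}e^{-\lambda_\pm x}$ for suitable constants. Regularity in all the listed cases is read off from $K(z)=\mathbb Ee^{z\varepsilon}/(1-z^2)$.

By Taylor's formula, $E_m(k;J)\le|J|^{m-1}|k^{(m)}|(J^\circ)$ when $k^{(m)}$ is a measure on $J$. If $P_\varepsilon$ is the law of $\varepsilon$, then $k''=k-P_\varepsilon$, and $P_\varepsilon(I)\lesssim\min_Ik$ for unit intervals $I$. This gives order 2. For a Laplace error density $f$ of scale $\sigma$, the identity $\sigma^2f''=f-\delta_0$ gives $|k^{(4)}|(I)\lesssim\min_Ik$, and hence order 4.

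For gamma errors, differentiating $k''=k-f$ gives, for $m\geq\alpha+1$,

$$|k^{(m)}(x)|\lesssim k(x)(1+|x|^{\alpha+1-m}),\qquad x\ne0.$$

When $m=\lceil\alpha\rceil+1$, the derivative $k^{(m)}$ has no singular part at zero. Use this value for the intervals $J\subset[-2h,2h]$. For the others, which are at distance at least $h$ from zero, use a fixed $m>\alpha+2$. Both sums are $O(h^{\alpha+1}\min_Ik)$, which gives order $\alpha+2$.

A Gaussian density of variance $\sigma^2$ satisfies $|f(x+iy)|=e^{y^2/(2\sigma^2)}f(x)$, which gives order $\infty$. □

## References

[1] Birman, M.Š., Solomjak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. **2**(3), 295–317 (1967)

[2] Davis, K.B.: Mean integrated square error properties of density estimates. Ann. Statist. **5**(3), 530–535 (1977)

[3] Donnet, S., Rivoirard, V., Rousseau, J., Scricciolo, C.: Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. Bernoulli **24**(1), 231–256 (2018)

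[4] Fan, J.: On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. **19**(3), 1257–1272 (1991)

[5] Gao, F., van der Vaart, A.: Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron. J. Statist. **10**(1), 608–627 (2016)

[6] Ghosal, S., van der Vaart, A.: Fundamentals of nonparametric Bayesian inference. Cambridge University Press, Cambridge (2017)

[7] Last, G., Penrose, M.: Lectures on the Poisson process. Cambridge University Press, Cambridge (2017)

[8] Lo, A.Y.: On a class of Bayesian nonparametric estimates: I. Density estimates. Ann. Statist. **12**(1), 351–357 (1984)

[9] Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. Preprint, arXiv:2612.29396 (2026)

[10] McAuliffe, J.D., Blei, D.M., Jordan, M.I.: Nonparametric empirical Bayes for the Dirichlet process mixture model. Stat. Comput. **16**, 5–14 (2006)

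[11] Rousseau, J., Scricciolo, C.: Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann. Statist. **52**(4), 1691–1715 (2024)

[12] Scricciolo, C.: On deconvolution of Dirichlet-Laplace mixtures. Working Paper 6, Department of Economics, University of Verona (2016)

[13] Scricciolo, C.: Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. Stat. Methods Appl. **27**, 333–362 (2018)

[14] Tsilevich, N., Vershik, A., Yor, M.: An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. J. Funct. Anal. **185**(1), 274–296 (2001)

[15] Tsybakov, A.B.: Introduction to nonparametric estimation. Springer, New York (2009)

[16] Watson, G.S., Leadbetter, M.R.: On the estimation of the probability density, I. Ann. Math. Statist. **34**(2), 480–491 (1963)
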